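\documentclass{article}

\usepackage[american]{babel}
\usepackage{amsmath,amssymb,theorem}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}
\titlelabel{\thesection. \ }

\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{change}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assu}[thm]{Assumption}

\begin{document}

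\title{\bf Minimax Limits of Volatility Decomposition When Tick-Time Volatility Responds Log-Linearly to Past Trading Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the time-changed price model of Dahlhaus and Tunyavetchakit, spot volatility is the product of tick-time volatility and trading intensity. It can be estimated faster than in a noisy diffusion model when the first factor is the smoother one. We determine how much of this gain remains when tick-time volatility reacts to the intensity. The log intensity is $\beta$-H\"older. Log tick-time volatility is an $\alpha$-H\"older curve, $\alpha\ge\beta$, plus an unknown linear response to past log intensity, with bounded lag and bounded total weight. There are about $T$ Poisson trading times and the noise is Gaussian. At a fixed time nothing of the gain remains: the minimax rate is $T^{-\beta/(4\beta+2)}$, even if the intensity is known. For $L^2$-loss on an interior interval the minimax rate is
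$$
T^{-\frac{\alpha}{4\alpha+2}}+T^{-\frac{2\beta+1}{8\beta+8}}+\big(T^{-3/2}\log T\big)^{\frac{\beta}{2\beta+2}} .
$$
Thus, for $\alpha\ge\beta+1/2$ and $\beta>1/4$, the trading times are worth exactly half a derivative. The last term is caused by oscillations within a single pre-averaging window. We also find the $L^p$-rates, $2<p<\infty$, up to logarithms, and show that the pointwise and half-derivative lower bounds hold for typical fractional Brownian log intensities.
\end{abstract}

\section{INTRODUCTION}

Microstructure noise makes spot volatility hard to estimate. With about $T$ noisy prices, the benchmark rate for a volatility curve of H\"older index $\beta$ is $T^{-\beta/(4\beta+2)}$, as if there were only $\sqrt T$ observations. Dahlhaus and Tunyavetchakit~(2016), following Dahlhaus and Neddermeyer~(2014), showed how to beat this benchmark. They write clock-time volatility as the product of tick-time volatility $\sigma^2$ and trading intensity $\lambda$, and estimate $\lambda$ from the trading times, which are free of noise. If $\sigma^2$ and $\lambda$ have H\"older indices $\alpha$ and $\beta$ with $\beta<\alpha<1$, their rate exponent is
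\begin{equation}\label{DT}
\min\Big\{\frac{\alpha}{4\alpha+2},\ \frac{\beta}{2\beta+1}\Big\}>\frac{\beta}{4\beta+2}.
\end{equation}

The gain requires that the roughness of $\lambda$ is not passed on to $\sigma^2$. Yet in their Example~2.3(iv), and again in their conclusion, the authors call for models in which volatility depends on the past intensity. The two curves are then in general equally rough, and their theorems return the benchmark. We ask how far the gain can be extended to this situation by any estimator, when the dependence is an unknown log-linear distributed lag. Under Poisson trading and Gaussian noise we prove matching lower and upper bounds. At a fixed time the whole gain is lost. In integrated loss a polynomial gain remains whenever $\alpha>\beta$. It never exceeds the effect of half an additional derivative, and the exponent $\beta/(2\beta+1)$ in \eqref{DT} is never reached.

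The benchmark goes back to the parametric information bound of Gloter and Jacod~(2001). Nonparametric lower bounds are due to Munk and Schmidt-Hieber~(2010), and wavelet estimators for $L^p$-loss to Hoffmann et al.~(2012). Rei\ss~(2011) proved that noisy prices are equivalent to a white noise experiment with noise level $T^{-1/4}$ if the H\"older index exceeds $(1+\sqrt5)/4$, and that the equivalence fails below $1/3$. These works do not use trading times as a source of information. White noise would also predict the wrong answer to our problem for small $\beta$, where frequencies far above $\sqrt T$ matter. We bound the information at such frequencies and show that a weighted flat-top realized kernel (Barndorff-Nielsen et al.~2008) recovers it.

Dependence between price variability and trading activity is well documented. Engle~(2000) lets durations enter a GARCH equation. Stoltenberg et al.~(2022) estimate the quadratic covariation of volatility and intensity. Dimitriadis et al.~(2023) study sampling schemes in the time-changed model and report mirrored intraday patterns of tick variance and intensity. We are not aware of minimax results for the model considered here.

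Some of our tools come from other areas. The extra one half in the entropy exponent of a convex hull rests on Maurey's sampling argument (Pisier~1981); see Ball and Pajor~(1990) and, for smoothly parameterized dictionaries, Siegel and Xu~(2024). Lemma~5 below is a variant of their results. Its statistical counterpart for quadratic loss is convex aggregation (Juditsky and Nemirovski~2000). Our estimator is a minimum distance estimator in the spirit of Yatracos~(1985). Wang et al.~(2026) study a related question, the effect of rough inputs on the recovery of the kernel of an integral operator. Here the target is the output of the operator, and its kernel need not be identifiable.

Section~2 introduces the model and the information bound. Section~3 states the lower bounds, constructs the estimator, and compares the rates in Table~\ref{tab}. Section~4 concludes. All proofs are in the Appendix.

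\section{THE DECOMPOSITION WITH A LAGGED RESPONSE}

We use the infill model of Dahlhaus and Tunyavetchakit~(2016, Section~3), written in rescaled time $u=t/T$.

\begin{assu}\label{obs}
The trading times $u_1<\dots<u_N$ form a Poisson process on $[0,1]$ with intensity $T\lambda(u)$. We observe these times and the log-prices
$$
Y_i=X_i+\varepsilon_i,\qquad X_i=X_{i-1}+T^{-1/2}\sigma(u_i)U_i,\qquad X_0=0 .
$$
The variables $U_i\sim\cN(0,1)$ and $\varepsilon_i\sim\cN(0,\omega^2)$ are mutually independent and independent of the trading times, and $\omega>0$ is fixed.
\end{assu}

The target is the clock-time volatility
$$
V(u):=\sigma^2_{clock}(u)=\sigma^2(u)\lambda(u).
$$
For $\gamma>0$ and $r=\lceil\gamma\rceil-1$, let $\|f\|_{C^\gamma}$ be the sum of the supremum norms of $f,\dots,f^{(r)}$ and the H\"older constant of order $\gamma-r$ of $f^{(r)}$. For a signed measure $\mu$ we write $\|\mu\|$ for its total variation and $\mu*g(u)=\int g(u-v)\,\mu(dv)$.

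\begin{assu}\label{curves}
Fix $0<\beta\le\alpha$ and $L,R>0$. The curves are deterministic and satisfy
\begin{equation}\label{model}
\log\lambda=g,\qquad \log\sigma^2=s+\mu*g\qquad\text{on }[0,1],
\end{equation}
where
\begin{itemize}
\item[i)] $s$ is defined on $[0,1]$ and $\|s\|_{C^\alpha}\le L$;
\item[ii)] $g$ is defined on $[-1/4,1]$ and $\|g\|_{C^\beta}\le L$;
\item[iii)] $\mu$ is a signed measure on $[0,1/4]$ and $\|\mu\|\le R$.
\end{itemize}
The set of all such triples $(s,g,\mu)$ is denoted by $\Theta$.
\end{assu}

All three components are unknown. Condition iii) is the usual stability condition, under which a bounded input produces a bounded response. It requires no smoothness of $\mu$. Since there are no trades before time $0$, we measure the loss on the interior interval $J=[1/2,3/4]$. The numerical values of the maximal lag and of the endpoints of $J$ are chosen for convenience.

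\begin{exa}
(i) If $\mu=0$, tick-time volatility is $\alpha$-smooth. This is the setting of \eqref{DT}.

\noindent(ii) If $\mu=(\vartheta-1)\delta_0$, then $V=e^s\lambda^\vartheta$, so volatility has an unknown elasticity $\vartheta$ with respect to trading activity. For $\vartheta=0$ it is the clock-time volatility that is smooth.

\noindent(iii) The measure $\mu=\vartheta\delta_v$ describes a reaction after an unknown delay. Exponential or integrable power-law densities on $[0,1/4]$ describe a fading memory of past activity.
\end{exa}

The following proposition limits what the prices can tell us. Throughout, $\|\cdot\|_p$ is the norm of $L^p[0,1]$ and
$$
n:=\sqrt T .
$$

\begin{prop}\label{KL}
Let $P_0,P_1$ be the laws of the data under Assumption~\ref{obs}, for the same intensity $\lambda$ and for tick-time volatilities $\sigma_0^2,\sigma_1^2$. Suppose these three curves are continuous with values in $[1/B,B]$. Put $F=(\sigma_1^2-\sigma_0^2)\lambda$ and $\Omega=\sup_{0\le u\le1}|\int_0^uF|$. Then, for $T\ge1$, the Kullback--Leibler divergence satisfies
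$$
\mathrm{KL}(P_1,P_0)\le C\min\big\{\,n\|F\|_2^2,\ \ \|F\|_2^2+n^3\Omega^2\,\big\},
$$
where $C$ depends only on $B$ and $\omega$.
\end{prop}

The first bound is the familiar reduction of the sample size to $\sqrt T$. For an oscillation of amplitude $a$ and frequency $k$ we have $\Omega\approx a/k$, so the second bound is stronger when $k\gg n$. At the frequencies relevant below, the effective sample size is therefore
\begin{equation}\label{nk}
n_k:=\Big(\frac1n+\frac{k^2}{n^3}\Big)^{-1}.
\end{equation}

\section{INFILL ASYMPTOTICS}

Fix $u_o\in J$ and $2\le p<\infty$. The minimax risks are
$$
\cR_T(u_o)=\inf_{\widehat V}\sup_\Theta\bE|\widehat V(u_o)-V(u_o)|,\qquad
\cR_{T,p}=\inf_{\widehat V}\sup_\Theta\bE\|\widehat V-V\|_{L^p(J)},
$$
where the infima run over all estimators. Define
\begin{align}
r_T&=T^{-\frac{\alpha}{4\alpha+2}}+T^{-\frac{2\beta+1}{8\beta+8}}+\Big(\frac{\log T}{T^{3/2}}\Big)^{\frac{\beta}{2\beta+2}},\label{rT}\\
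r_{T,p}&=r_T+T^{-\frac{\beta+1/p}{4\beta+2}} .\notag
\end{align}
For $p=2$ the added term is $T^{-1/4}$, so $r_{T,2}\asymp r_T$.

\begin{thm}\label{lower}
Under Assumptions~\ref{obs} and \ref{curves} there is $c>0$ such that, for all large $T$,
$$
\cR_T(u_o)\ge c\,T^{-\frac{\beta}{4\beta+2}}\qquad\text{and}\qquad\cR_{T,p}\ge c\,r_{T,p}.
$$
Both bounds remain true if $g$ is disclosed to the statistician.
\end{thm}

The theorem holds for every $R>0$, however small. Its proof uses specially designed intensities. One might hope that a realistic intensity, which fluctuates all day, reveals enough about $\mu$ to restore the pointwise gain. The next result rules this out for fractional Brownian log intensities. For a fixed continuous $g$, let $\cR^g_T(u_o)$ and $\cR^g_{T,2}$ be the minimax risks over $\|\mu\|\le R$ when $g$ is known and $s=0$.

\begin{thm}\label{typical}
Let $g$ be a two-sided fractional Brownian motion with Hurst index $\beta\in(0,1)$. Given $g$, let Assumption~\ref{obs} and \eqref{model} hold. For every $\eta>0$ there is $c>0$ such that, for each large $T$,
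$$
\cR_T^g(u_o)\ge c\,T^{-\frac{\beta}{4\beta+2}}\qquad\text{and}\qquad
\cR_{T,2}^g\ge c\,T^{-\frac{2\beta+1}{8\beta+8}}
$$
on a set of paths of probability at least $1-\eta$.
\end{thm}

We now construct an estimator which shows that Theorem~\ref{lower} is sharp. The construction has three stages.

\medskip\noindent\textbf{The intensity.} Put $\fb=(\log T/T)^{1/(2\beta+1)}$ and $\rho_T=\fb^\beta$. Let
$$
\widehat\lambda(u)=\frac1{\fb T}\sum_{i=1}^N\mathfrak K\Big(\frac{u_i-u}{\fb}\Big),
$$
where $\mathfrak K$ is Lipschitz, is supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Take a finite $T^{-1}$-net, in supremum norm, of the ball in Assumption~\ref{curves}~ii). Let $\widehat g$ be a member of the net that minimizes $\sup_{[1/8,7/8]}|e^{\widehat g}-\widehat\lambda|$.

\medskip\noindent\textbf{The prices.} Let $H=\lceil n\rceil$ and $h=\lceil\log^2T\rceil$. Let $b_1,\dots,b_H$ be proportional to $l(H+1-l)$ with sum one, and $b_l=0$ for all other $l$. For $H+1<i\le N-H$ put
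$$
Z_i=\sum_{l=1}^Hb_l\,(Y_{i+l}-Y_{i-1-l}),\qquad \bar u_i=\frac{u_i+\dots+u_{i+h-1}}{h}.
$$
We estimate $\int\phi V$ by the weighted realized kernel
\begin{equation}\label{RK}
Q(\phi)=\sum_{H+1<i\le N-H}\phi(\bar u_i)\,(Y_i-Y_{i-1})\,Z_i .
\end{equation}
The window $H$ stays of order $\sqrt T$ even if $\phi$ oscillates many times within it. This is what makes $Q$ attain the sample size \eqref{nk}.

Fix a smooth function $\chi$ that equals one on $J$ and vanishes outside $[3/8,7/8]$. Fix an orthonormal scaling function $\varphi$ and wavelet $\psi$, both compactly supported and continuously differentiable, with $\psi$ orthogonal to polynomials of degree at most $\lceil\alpha\rceil$ (Daubechies~1992). For $k$ a power of two, let
$$
\theta_{k,l}(F)=k\int F(u)\psi(ku-l)\,du,\qquad \widehat\theta_{k,l}=k\,Q\big(\chi\,\psi(k\cdot-l)\big).
$$
Here $l$ runs over the $O(k)$ integers with $\chi\,\psi(k\cdot-l)\not\equiv0$, and $\theta_k(F)$, $\widehat\theta_k$ denote the resulting vectors. We write $\theta^\circ_k(F)$, $\widehat\theta_k^\circ$ when $\psi$ is replaced by $\varphi$. For vectors at level $k$ we use
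$$
\ip yz=\frac1k\sum_ly_lz_l,\qquad |z|_p=\Big(\frac1k\sum_l|z_l|^p\Big)^{1/p},\qquad|z|_\infty=\max_l|z_l| .
$$

\medskip\noindent\textbf{The fit.} Let $k_0$ be the smallest power of two that is at least $\max\{n^{1/(2\alpha+1)},n^{1/(2\beta+2)}\}$, and let $K=r_T^{-1/\beta}$. For dyadic $k\in[k_0,K]$ and integers $1\le q\le k$, put $E_{k,q}=q\log(ek/q)$. Lemma~5 in the Appendix constructs from $\widehat g$ a finite set $\cN_{k,q}$ that approximates all vectors $\theta_k(\chi\cdot\nu*\widehat g)$ with $\|\nu\|\le2R$. Let $\cZ_{k,q}$ consist of the nonzero vectors among
\begin{itemize}
\item[-] the members $x'$ of $\cN_{k,q}$,
\item[-] their sign patterns $(\sgn(x'_l)I_{\{|x'_l|>t\}})_l$ for $t\ge0$,
\item[-] the coordinate unit vectors.
\end{itemize}
To each $z\in\cZ_{k,q}$ we attach the tolerance
$$
\tau_{k,q}(z)=|z|_2\sqrt{E_{k,q}/n_k}+|z|_\infty E_{k,q}/n_k+\rho_T|z|_1 .
$$
The candidates for $\log V$ are the functions $f=s'+\widehat g+\mu'*\widehat g$, with $s',\mu'$ as in Assumption~\ref{curves}. Their distance from the data is
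$$
D(f)=\max\bigg\{\frac{|\widehat\theta^\circ_{k_0}-\theta^\circ_{k_0}(\chi e^f)|_p}{r_T},\ \
\max_{k,q}\max_{z\in\cZ_{k,q}}\frac{|\ip{\widehat\theta_k-\theta_k(\chi e^f)}{z}|}{\tau_{k,q}(z)}\bigg\}.
$$
From a countable, uniformly dense set of candidates we take the first $\widehat f$ with $D(\widehat f)\le\inf D+1$. The estimator is $\widetilde V=\exp(\widehat f)$.

\begin{thm}\label{upper}
Under Assumptions~\ref{obs} and \ref{curves} there is $C$ such that, for all large $T$,
$$
\sup_\Theta\bE\|\widetilde V-V\|_{L^p(J)}\le
\begin{cases}C\,r_T,&p=2,\\ C\,(\log T)^2\,r_{T,p},&2<p<\infty.\end{cases}
$$
Moreover $\cR_T(u_o)\le CT^{-\beta/(4\beta+2)}$. Hence
$$
\cR_T(u_o)\asymp T^{-\frac\beta{4\beta+2}}\qquad\text{and}\qquad\cR_{T,2}\asymp r_T .
$$
The upper bounds also hold if the $U_i$ and $\varepsilon_i$ are not Gaussian, but are centered and uniformly sub-Gaussian with $\bE U_i^2=1$.
\end{thm}

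\begin{table}[t]
\caption{\footnotesize Exponents $\kappa$ of the rates $T^{-\kappa}$ for $\alpha\ge\beta+1/2$, ignoring logarithms}
\label{tab}
\small
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\hline\hline
 & general $\beta$ & $\beta=\frac1{10}$ & $\beta=\frac14$ & $\beta=\frac12$\\ \hline
Benchmark & $\frac{\beta}{4\beta+2}$ & $\frac1{24}$ & $\frac1{12}$ & $\frac18$\\
Unknown response, fixed time & $\frac{\beta}{4\beta+2}$ & $\frac1{24}$ & $\frac1{12}$ & $\frac18$\\
Unknown response, $L^2$-loss & $\min\{\frac{3\beta}{4\beta+4},\frac{2\beta+1}{8\beta+8}\}$ & $\frac3{44}$ & $\frac3{20}$ & $\frac16$\\
Intensity term in \eqref{DT} & $\frac{\beta}{2\beta+1}$ & $\frac1{12}$ & $\frac16$ & $\frac14$\\ \hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} compares the exponents when $s$ is smooth enough to play no role. The second term of \eqref{rT} is the benchmark with $\beta$ replaced by $\beta+1/2$, and it dominates for $\beta>1/4$. Although $V$ has only $\beta$ derivatives, it can then be estimated as if it had $\beta+1/2$, and no better.

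For $\beta\le1/4$ the third term dominates. Its lower bound, including the logarithm, already arises from a single unknown delay. This term is smaller than $T^{-\beta/2}$, the amount by which $V$ can vary during $\sqrt T$ consecutive trades. An optimal estimator must therefore follow the volatility inside a pre-averaging window.

\begin{rem}
\begin{itemize}
\item[i)] We have $r_T\asymp T^{-\alpha/(4\alpha+2)}$ if and only if $\alpha\le\beta+1/2$ and $\alpha(2-4\beta)<3\beta$. In this range the unknown response does not affect the $L^2$-rate. The rates $r_{T,p}$ connect the integrated and pointwise results: for $\beta>1/4$ and $\alpha\ge\beta+1/2$ the exponent is constant up to $p=4\beta+4$, and then decreases towards the benchmark.
\item[ii)] Fractional Brownian paths are H\"older of every order below their Hurst index. By Theorem~\ref{upper}, the first exponent in Theorem~\ref{typical} is therefore sharp for all $\beta\in(0,1)$, and the second is sharp for $\beta\ge1/4$. For a Brownian log intensity they equal $1/8$ and $1/6$. We have not determined the $L^2$-exponent for typical paths when $\beta<1/4$.
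\end{itemize}
\end{rem}

\section{CONCLUSION}

We have determined how far the benefit of the volatility decomposition extends when tick-time volatility responds log-linearly to past trading intensity. For the volatility at a given instant, the improved rate depends entirely on the assumption that there is no unknown response. For the curve as a whole, the trading times remain useful without that assumption, and \eqref{rT} gives their exact value in terms of rates.

The estimator $\widetilde V$ serves to establish sharpness. It uses $\alpha,\beta,L,R$ and $p$, it is not computationally practical, and it needs sub-Gaussian noise where Dahlhaus and Tunyavetchakit need only four moments. For $p>2$ our bounds differ by a logarithmic factor. Trading intensities that react to past prices are not covered.

\section*{APPENDIX}

Below, $T$ is large, and $c,C$ are positive constants that may change from line to line. They do not depend on $T$ or on the parameter in $\Theta$. We use the three frequencies
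$$
k_1=n^{\frac1{2\beta+2}},\qquad k_2=n^{\frac1{2\beta+1}},\qquad k_3=\Big(\frac{n^3}{\log T}\Big)^{\frac1{2\beta+2}} .
$$
The last two terms of $r_T$ are $k_1^{-\beta-1/2}$ and $k_3^{-\beta}$. The benchmark is $k_2^{-\beta}$, and $r_{T,p}=r_T+k_2^{-\beta-1/p}$.

\subsection*{A.1 Proof of the Information Bound}

\textbf{Proof of Proposition~\ref{KL}.} The trading times have the same law under $P_0$ and $P_1$. Given these times, the returns $Y_i-Y_{i-1}$, with $Y_0=0$, are centered Gaussian with covariance matrices
$$
\Sigma_j=T^{-1}\operatorname{diag}\big(\sigma_j^2(u_i)\big)+\omega^2A,\qquad x^\top Ax=\sum_{i=1}^N(x_i-x_{i+1})^2,\quad x_{N+1}=0 .
$$
With $\Sigma=(BT)^{-1}I+\omega^2A$ we have $\Sigma\le\Sigma_j\le B^2\Sigma$. The conditional divergence is half the sum of $t-1-\log t$ over the eigenvalues $t\in[B^{-2},B^2]$ of $\Sigma_0^{-1}\Sigma_1$. It is therefore at most $C\tr(\Sigma_0^{-1}\Delta\Sigma_0^{-1}\Delta)$, where $\Delta=\Sigma_1-\Sigma_0$.

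Let $\Sigma_\infty$ be the operator on $\ell^2(\mathbb Z)$ with quadratic form $(BT)^{-1}\sum x_i^2+\omega^2\sum(x_i-x_{i+1})^2$. Define $\kappa\in(0,1)$ by $\omega^2(1-\kappa)^2/\kappa=(BT)^{-1}$, so that $1-\kappa\asymp1/n$. The symbol of $\Sigma_\infty$ is $\omega^2\kappa^{-1}|1-\kappa e^{\mathrm it}|^2$. Hence its inverse has the entries
$$
G_{ij}=G_0\,\kappa^{|i-j|},\qquad G_0=\frac{\kappa}{\omega^2(1-\kappa^2)}\le Cn .
$$
For $x\in\bR^N$ set $\tilde x_i=\tilde x_{1-i}=x_i$ for $1\le i\le N$, and $\tilde x_i=0$ elsewhere. Then $\tilde x^\top\Sigma_\infty\tilde x=2x^\top\Sigma x$. For $y\in\bR^N$, extended by zero, the Cauchy--Schwarz inequality gives
$$
(y^\top x)^2=(y^\top\tilde x)^2\le2\,(y^\top Gy)\,(x^\top\Sigma x).
$$
Thus $\Sigma_0^{-1}\le\Sigma^{-1}\le2(G_{ij})_{1\le i,j\le N}$. The map $P\mapsto\tr(P\Delta P\Delta)$ is increasing on nonnegative definite matrices, so
$$
\mathrm{KL}(P_1,P_0)\le\frac CT\,\bE\sum_{i,j}\frac{F(u_i)}{\lambda(u_i)}\frac{F(u_j)}{\lambda(u_j)}\,\kappa^{2|i-j|}.
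$$

The diagonal contributes at most $C\|F\|_2^2$. For $i\ne j$, the number $|i-j|-1$ counts the trades between $u_i$ and $u_j$. By Mecke's formula (Last and Penrose~2017, Theorem~4.4), the expected sum over pairs is obtained by integrating the two points against the intensity, with the other points forming an unchanged Poisson process. Using the generating function of the Poisson law, the off-diagonal part becomes
$$
2C\kappa^2\,T\int_0^1F(u)M(u)\,du,\qquad M(u)=\int_0^uF(v)\exp\Big(-\varkappa\int_v^u\lambda\Big)dv,
$$
where $\varkappa=(1-\kappa^2)T\asymp n$.

Young's inequality gives $\|M\|_2\le B\|F\|_2/\varkappa$, which proves the first bound. For the second, note that the exponential increases in $v$ and equals one at $v=u$. The second mean value theorem therefore gives $|M|\le2\Omega$. Since $F=M'+\varkappa\lambda M$,
$$
T\int_0^1FM=T\Big(\frac{M(1)^2}2+\varkappa\int_0^1\lambda M^2\Big)\le Cn^3\Omega^2 .
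$$
\qed

\subsection*{A.2 Proofs of the Lower Bounds}

We use three standard facts (Tsybakov~2009, Theorems~2.2, 2.5 and 2.12).
\begin{itemize}
\item[-] \textit{Two points.} If two laws have divergence at most $C$ and their targets are at distance $\delta$, the minimax risk is at least $c\delta$.
\item[-] \textit{Fano.} The same holds for $M+1\ge3$ laws with divergences at most $(\log M)/10$ and targets at pairwise distances at least $\delta$.
\item[-] \textit{Assouad.} If laws are indexed by $\{-1,1\}^M$ and neighbors have divergence at most $C$, every estimator of the index has maximal expected Hamming error at least $Me^{-C}/4$.
\end{itemize}
In all constructions $V$ lies in a fixed compact subinterval of $(0,\infty)$, and estimators may be truncated to it. Errors for $V$ and for $\log V$ are then comparable. The hypotheses within each construction share the same $g$, so disclosing $g$ changes nothing.

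\medskip\noindent\textbf{Lemma 1} \ Fix $g$, and suppose the model contains the curves $\log\sigma^2=\sum_{j=1}^M\epsilon_jd_j$ for all $\epsilon\in\{-1,1\}^M$. Suppose these curves and $g$ are bounded by $C$, the $d_j$ are orthogonal in $L^2(J)$, and
$$
c/n\le\|d_j\|_{L^2(J)}^2\le\|d_j\|_2^2\le C/n .
$$
Then the minimax $L^2(J)$-risk is at least $c'\sqrt{M/n}$, where $c'>0$ depends only on $c$, $C$ and $\omega$.

\medskip\noindent\textbf{Proof.} Neighbors have bounded divergence by Proposition~\ref{KL}. Estimate $\epsilon_j$ by the sign of $\int_J(\log\widehat V-g)d_j$, and let $W$ be the number of errors. Bessel's inequality gives
$$
\|\log\widehat V-\log V\|_{L^2(J)}\ge\sqrt{cW/n}\ge W\sqrt{c/(nM)} .
$$
Now apply Assouad's bound. \qed

The next lemma applies whenever the intensity has many nearly orthogonal filtered shifts. It needs only traces of their Gram matrix, and no bound on its smallest eigenvalue.

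\medskip\noindent\textbf{Lemma 2} \ Let $k=\lceil k_1\rceil$ and $k/8\le M\le k$. Let $\pi_1,\dots,\pi_M$ be signed measures on $[0,1/4]$ with $\|\pi_i\|\le1$, let $g$ be continuous, and put $\phi_i=k^\beta\pi_i*g$. Let $\Gamma$ and $\Gamma'$ be the Gram matrices of the $\phi_i$ in $L^2(J)$ and $L^2[0,1]$. Suppose that
\begin{equation}
\sup|g|\le C_0,\qquad\tr\Gamma\ge M/C_0,\qquad\tr\Gamma^2\le C_0M,\qquad\tr\Gamma'\le C_0M.\tag{A.1}
\end{equation}
Then $\cR^g_{T,2}\ge c\,k_1^{-\beta-1/2}$, where $c>0$ depends only on $C_0,R,\beta$ and $\omega$.

\medskip\noindent\textbf{Proof.} The eigenvalues of $\Gamma$ that are at least $1/(2C_0)$ have sum at least $M/(2C_0)$. By the Cauchy--Schwarz inequality there are at least $M/(4C_0^3)$ of them. In an orthonormal eigenbasis of $\Gamma$, at most $M/(8C_0^3)$ vectors $x$ satisfy $x^\top\Gamma'x>8C_0^4$. So there are orthonormal eigenvectors $x^{(1)},\dots,x^{(M')}$ with $M'\ge M/(8C_0^3)$ and
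$$
1/(2C_0)\le x^{(j)\top}\Gamma x^{(j)}\le x^{(j)\top}\Gamma'x^{(j)}\le8C_0^4 .
$$
Put $\mu_j=(R/M)\sum_ix_i^{(j)}\pi_i$. For any signs $\epsilon_j$, the vector $\sum_j\epsilon_jx^{(j)}$ has Euclidean norm at most $\sqrt M$, hence $\ell^1$-norm at most $M$. Therefore $\|\sum_j\epsilon_j\mu_j\|\le R$.

The functions $d_j=\mu_j*g$ are orthogonal in $L^2(J)$. Their squared norms on $J$ and on $[0,1]$ are of order $k^{-2\beta}M^{-2}\asymp1/n$. Lemma~1 gives the bound $c\sqrt{k/n}\asymp k_1^{-\beta-1/2}$. \qed

\noindent\textbf{Proof of Theorem~\ref{lower}.} Since $\|\cdot\|_{L^2(J)}\le\|\cdot\|_{L^p(J)}$, the three terms of $r_T$ need only be treated for $p=2$. Let $\Psi$ be smooth and supported in $[-1,1]$, with $\Psi(0)=1$. The constant $\eta\in(0,1]$ is taken small enough for all H\"older norms below to be at most $L$.

\medskip\noindent(a) \textit{The fixed time and the term $k_2^{-\beta-1/p}$.} Take $s=0$ and $g(u)=\eta k_2^{-\beta}\Psi(k_2(u-u_o))$. Compare $\mu=0$ with $\mu=R\delta_0$. The divergence is at most $Cnk_2^{-2\beta-1}=C$. The targets differ by at least $ck_2^{-\beta}$ at $u_o$, and by at least $ck_2^{-\beta-1/p}$ in $L^p(J)$. The two-point bound gives both claims.

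\medskip\noindent(b) \textit{The first term of $r_T$.} This is the classical construction; compare Munk and Schmidt-Hieber~(2010). Take $g=0$, $\mu=0$ and $k=n^{1/(2\alpha+1)}$. Apply Lemma~1 to $s=\sum\epsilon_jd_j$, where the $d_j$ are $M\asymp k$ translates of $\eta k^{-\alpha}\Psi(k\cdot)$ with disjoint supports in $J$. The bound is $c\sqrt{k/n}=cT^{-\alpha/(4\alpha+2)}$.

\medskip\noindent(c) \textit{The second term.} Take $s=0$ and $m=\lceil1/\beta\rceil$. For a large frequency $k$, let the log intensity be the chirp
$$
g(u)=a\cos\Phi(u),\qquad a=\eta k^{-\beta},\qquad\Phi(u)=k\,(u+u^2/m).
$$
Since $|g^{(j)}|\le C_jak^j$, we have $\|g\|_{C^\beta}\le C\eta$.

Integration by parts shows that if a phase $\Upsilon$ has a monotone derivative with $|\Upsilon'|\ge\Lambda$ on an interval, then $|\int e^{\mathrm i\Upsilon}|\le4/\Lambda$ over that interval. Let $v,v'\in[0,1/4]$. The sum $\Phi(u-v)+\Phi(u-v')$ has an increasing derivative of size at least $k$ on $[0,1]$. The difference is affine with slope $2k(v'-v)/m$. Hence
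\begin{equation}
\int_J\cos\Phi(u-v)\cos\Phi(u-v')\,du=
\begin{cases}1/8+O(1/k),&v=v',\\ O\big(1/(k|v-v'|)\big),&v\ne v'.\end{cases}\tag{A.2}
\end{equation}
With $k=\lceil k_1\rceil$, $M=\lfloor k/4\rfloor$ and $\pi_i=\delta_{i/k}$, this implies (A.1). Lemma~2 gives the claim.

\medskip\noindent(d) \textit{The third term.} Use $s=0$ and the same chirp with $k=k_3$. Let $\mu=R\delta_v$, where $v$ runs through a grid of mesh $k^{-1/2}$ in $[1/8,1/4]$. The logarithm of the number of hypotheses is at least $c\log T$. The targets are
$$
V_v(u)=\exp\{a\cos\Phi(u)+Ra\cos\Phi(u-v)\},
$$
and by (A.2) their pairwise distances in $L^2(J)$ are at least $ca$.

We must check that the exponential creates no slow oscillations that would reveal $v$. A Taylor expansion of degree $m$ gives
$$
V_v(u)=\sum_{|j|,|j'|\le m}A_{j,j'}\,e^{\mathrm i\{j\Phi(u)+j'\Phi(u-v)\}}+O(a^{m+1}).
$$
The coefficients do not depend on $u$ or $v$, and $|A_{j,j'}|\le Ca$ unless $j=j'=0$. The derivative of the phase is the affine function
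$$
k\,\{(j+j')(1+2u/m)-2j'v/m\}.
$$
On $[0,1]$ its absolute value is at least $k/2$ if $j+j'\ne0$, and at least $k/(4m)$ if $j=-j'\neq0$. Moreover $a^m\le1/k$. Consequently
$$
\sup_{0\le u\le1}\Big|\int_0^u(V_v-A_{0,0})\Big|\le Ca/k .
$$
By the second bound of Proposition~\ref{KL}, all pairwise divergences are at most $C(a^2+n^3a^2/k^2)\le C\eta^2\log T$, with $C$ independent of $\eta$. For small $\eta$, Fano's bound gives a risk of at least $ck_3^{-\beta}$. \qed

\noindent\textbf{Proof of Theorem~\ref{typical}.} Constants may now depend on $\eta$. For an integer $k$ let $M=\lfloor k/4\rfloor-1$ and
$$
\pi_i=\tfrac14\big(\delta_{(i-1)/k}-2\delta_{i/k}+\delta_{(i+1)/k}\big),\qquad\phi_i=k^\beta\pi_i*g,\qquad1\le i\le M .
$$
By self-similarity, $\phi_i(u)=\Xi(ku-i)$ for a centered stationary Gaussian process $\Xi$ whose covariance function $\gamma$ does not depend on $k$. This function is a multiple of the fourth difference of $|x|^{2\beta}$. Thus $\gamma(0)=(4-2^{2\beta})/16>0$ and $|\gamma(x)|\le C(1+|x|)^{-2}$.

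First let $k=\lceil k_1\rceil$. Then $\bE\Gamma_{ij}=\gamma(i-j)/4$. The formula for Gaussian fourth moments gives, with $x=k(u-u')$,
$$
\var\Gamma_{ij}=\int_J\!\int_J\big\{\gamma(x)^2+\gamma(x+i-j)\gamma(x-i+j)\big\}\,du\,du'\le C/k .
$$
Hence $\bE\tr\Gamma^2\le CM$, and $\tr\Gamma/M\to\gamma(0)/4$ in probability. Also $\bE\tr\Gamma'=M\gamma(0)$, and $g$ is almost surely bounded on $[-1/4,1]$. By Markov's inequality, (A.1) holds with probability at least $1-\eta/2$ if $C_0$ is large. Lemma~2 proves the second assertion.

Now let $k=\lceil k_2\rceil$ and $F(u)=\sum_i\phi_i(u_o)\phi_i(u)$. With $x=k(u-u_o)$ we have $\bE F(u)=M\gamma(x)$ and
$$
\var F(u)=\sum_{i,j}\big\{\gamma(i-j)^2+\gamma(x+i-j)\gamma(x-i+j)\big\}\le CM .
$$
So $\bE\|F\|_2^2\le C(M^2/k+M)\le CM$, and $F(u_o)/M\to\gamma(0)$ in probability. With probability at least $1-\eta/2$ we therefore have $F(u_o)\ge cM$, $\|F\|_2^2\le CM$ and $\sup|g|\le C$. For such a path compare $\mu=0$ with
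$$
\mu=\frac{R}{\sqrt{MF(u_o)}}\sum_i\phi_i(u_o)\,\pi_i .
$$
The Cauchy--Schwarz inequality gives $\|\mu\|\le R$. Since $\mu*g=Rk^{-\beta}F/\sqrt{MF(u_o)}$, we obtain
$$
\mu*g(u_o)\ge ck^{-\beta},\qquad\|\mu*g\|_2^2\le Ck^{-2\beta-1}\le C/n .
$$
Proposition~\ref{KL} and the two-point bound prove the first assertion. \qed

\subsection*{A.3 Proof of the Upper Bounds}

This subsection uses only the sub-Gaussian assumption of Theorem~\ref{upper}. Let $\cT$ be the $\sigma$-algebra generated by the trading times.

If $\beta<1/2$, then $3\beta/(4\beta+4)<\beta/(2\beta+1)$. If $\beta\ge1/2$, then $(2\beta+1)/(8\beta+8)<1/4\le\beta/(2\beta+1)$. Together with the definitions of $k_0$ and $K$, this gives
\begin{equation}
\rho_T\le T^{-c}r_T,\quad K\le\min\{k_3,1/\fb\},\quad k_1\le k_0\le2k_2,\quad k_0^{-\alpha}+\sqrt{k_0/n}\le Cr_T.\tag{A.3}
\end{equation}

We use two elementary wavelet bounds. Let $F$ vanish outside $[3/8,7/8]$ and have a finite $C^\gamma(\bR)$-norm, where $0<\gamma\le\alpha$. Taylor's formula and the vanishing moments give the first bound below. The wavelet expansion and the bounded overlap of supports give the second:
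\begin{equation}
|\theta_{k,l}(F)|\le Ck^{-\gamma}\|F\|_{C^\gamma},\qquad
\|F\|_p\le C|\theta^\circ_{k_0}(F)|_p+C\sum_{k\ge k_0}|\theta_k(F)|_p .\tag{A.4}
\end{equation}
The second bound is used for multiples of $\chi$ only, and sums over $k$ run over powers of two. The first also holds with $\psi'$ in place of $\psi$.

\medskip\noindent\textbf{Lemma 3} \ There is an event $\cG\in\cT$ with $\bP(\cG)\ge1-C/T$ on which the following hold.
\begin{itemize}
\item[(i)] Every subinterval of $[0,1]$ of length $\ell\ge h/T$ contains between $cT\ell$ and $CT\ell$ trades.
\item[(ii)] $\sup_{[1/8,7/8]}|\widehat g-g|\le C\rho_T$.
\item[(iii)] $|\bE[\widehat\theta_k\mid\cT]-\theta_k(\chi V)|_\infty\le C\rho_T$ for all dyadic $k\le1/\fb$, and likewise for $\widehat\theta^\circ_k$.
\end{itemize}

\noindent\textbf{Proof.} Bernstein's inequality for Poisson sums states that, for bounded $F$,
$$
\bP\Big(\Big|\sum_iF(u_i)-T\!\int\! F\lambda\Big|>\Big(2xT\!\int\! F^2\lambda\Big)^{1/2}+x\sup|F|\Big)\le2e^{-x}.
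$$
We take $x$ to be a large multiple of $\log T$ and use union bounds. For (i), apply the inequality to the cells of a regular partition whose mesh lies between $h/(4T)$ and $h/(3T)$.

For (ii), the bias of $\widehat\lambda$ on $[1/8,7/8]$ is $O(\fb^\beta)=O(\rho_T)$. On a grid of mesh $T^{-3}$, its random error is $O(\sqrt{\log T/(\fb T)})=O(\rho_T)$. By (i), $\widehat\lambda$ has Lipschitz constant $O(T^2)$. So $|\widehat\lambda-\lambda|\le C\rho_T$ on the whole interval, and (ii) follows from the definition of $\widehat g$.

For (iii), note that (i) implies
\begin{equation}
|\bar u_i-u_i|\le Ch/T,\qquad\bar u_{i+1}-\bar u_i=(u_{i+h}-u_i)/h\le C/T .\tag{A.5}
\end{equation}
It also implies that every $i$ with $u_i$ or $\bar u_i$ in $[3/8,7/8]$ satisfies $2H<i<N-2H$. The variable $Z_i$ contains $X_i-X_{i-1}$ with coefficient one, and contains neither $\varepsilon_i$ nor $\varepsilon_{i-1}$. With $\phi=\chi\,\psi(k\cdot-l)$ we therefore have
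$$
\bE[\widehat\theta_{k,l}\mid\cT]=\frac kT\sum_i\phi(\bar u_i)\sigma^2(u_i).
$$
There are $O(T/k)$ relevant terms, so replacing $\bar u_i$ by $u_i$ changes the right side by $O(kh/T)=O(\rho_T)$. The resulting Poisson sum has mean $\theta_{k,l}(\chi V)$. By Bernstein's inequality it deviates from this mean by at most $C\sqrt{k\log T/T}\le C\rho_T$. The argument for $\varphi$ is the same. \qed

\noindent\textbf{Lemma 4} \ Let $k\le1/\fb$ be dyadic and $\xi_k=\widehat\theta_k-\bE[\widehat\theta_k\mid\cT]$. On $\cG$, for every $\cT$-measurable vector $z$ and every $x>0$,
$$
\bP\Big(|\ip{\xi_k}z|>C|z|_2\sqrt{x/n_k}+C|z|_\infty\,x/n_k\ \Big|\ \cT\Big)\le2e^{-x}.
$$
The same holds for $\xi_k^\circ=\widehat\theta^\circ_k-\bE[\widehat\theta^\circ_k\mid\cT]$.

\medskip\noindent\textbf{Proof.} We have $\ip{\widehat\theta_k}z=Q(\phi)$ with $\phi=\chi\sum_lz_l\psi(k\cdot-l)$. Put $a_i=\phi(\bar u_i)$. These weights vanish near both ends of the sum \eqref{RK}. Summation by parts therefore gives
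$$
Q(\phi)=\sum_iU_i\frac{\sigma(u_i)}{n}a_iZ_i-\sum_i\varepsilon_i\big\{(a_{i+1}-a_i)Z_i+a_{i+1}(Z_{i+1}-Z_i)\big\}.
$$
In $Z_i$, the coefficient of $U_j$ is $n^{-1}\sigma(u_j)\sum_{l\ge|i-j|}b_l$, and that of $\varepsilon_j$ is $b_{j-i}-b_{i-1-j}$. We have $b_l\le C/n$ and $|b_{l+1}-b_l|\le C/n^2$ for all $l$. So the coefficients of $Z_i$ are $O(1/n)$, those of $Z_{i+1}-Z_i$ are $O(1/n^2)$, and all vanish for $|i-j|>H+2$.

Thus $Q(\phi)$ is a quadratic form in the variables $U_j,\varepsilon_j$, with a matrix $A$ that has $O(n)$ nonzero entries in each row and column. The entries in the rows of $U_i$ and $\varepsilon_i$ are at most $Cn^{-2}\bar a_i$, where $\bar a_i=|a_i|+n|a_{i+1}-a_i|$. By (A.5),
$$
\bar a_i\le C\Big(1+\frac kn\Big)\sum_{l:\,|ku_i-l|\le C}|z_l| .
$$
Each $l$ occurs here for $O(T/k)$ indices $i$. The Hilbert--Schmidt and operator norms therefore satisfy
$$
\|A\|_{HS}^2\le\frac C{n^3}\sum_i\bar a_i^2\le\frac{C|z|_2^2}{n_k},\qquad
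\|A\|_{op}\le\frac Cn\max_i\bar a_i\le\frac{C|z|_\infty}{n_k}.
$$
By the Hanson--Wright inequality (Rudelson and Vershynin~2013, Theorem~1.1), a quadratic form in independent, centered, uniformly sub-Gaussian variables deviates from its mean by more than $C(\|A\|_{HS}\sqrt x+\|A\|_{op}\,x)$ with probability at most $2e^{-x}$. This proves the lemma. \qed

\noindent\textbf{Lemma 5} \ For dyadic $k\in[k_0,K]$ and $1\le q\le k$ there is a set $\cN_{k,q}$, determined by $\widehat g$, with the following properties. Its members satisfy $|x'|_\infty\le Ck^{-\beta}$, and $\log\#\cN_{k,q}\le CE_{k,q}$. If $\nu$ is a signed measure on $[0,1/4]$ with $\|\nu\|\le2R$ and $x=\theta_k(\chi\cdot\nu*\widehat g)$, then some $x'\in\cN_{k,q}$ satisfies
$$
|x-x'|_2\le C_1k^{-\beta}/\sqrt q,\qquad|x-x'|_\infty\le C_1k^{-\beta}\sqrt{(\log T)/q},
$$
where $C_1\ge1$ is a constant.

\medskip\noindent\textbf{Proof.} We apply Maurey's argument along a chain of grids. Put $G(v)=\theta_k(\chi\,\widehat g(\cdot-v))$, so that $x=\int G\,d\nu$. By (A.4), $|G(v)|_\infty\le Ck^{-\beta}$. After a change of variables, the derivative in $v$ falls on $\chi$ and $\psi$, and (A.4) gives $|G'(v)|_\infty\le Ck^{1-\beta}$.

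Let $v_i=\lfloor k2^iv\rfloor/(k2^i)$. Put $G_0(v)=G(v_0)$ and $G_i(v)=G(v_i)-G(v_{i-1})$ for $i\ge1$. Then $G=\sum_{i\ge0}G_i$, the function $G_i$ takes at most $k2^i$ values, and $|G_i|_\infty\le Ck^{-\beta}2^{-i}$. Let $\mathcal A_i$ consist of zero and the values of $\pm2RG_i$, and let $q_i=\lfloor q2^{-i}\rfloor$. Define $\cN_{k,q}$ as the set of all sums, over the $i$ with $q_i\ge1$, of an average of $q_i$ members of $\mathcal A_i$, with repetitions allowed.

The bound on $|x'|_\infty$ is immediate. For the relevant $i$ we have $q_i\ge q2^{-i-1}$ and $\#\mathcal A_i+q_i\le4k2^i$. Counting multisets gives
$$
\log\#\cN_{k,q}\le\sum_{i\ge0}q2^{-i}\log(8e\,4^ik/q)\le CE_{k,q}.
$$

The vector $\int G_i\,d\nu$ lies in the convex hull of $\mathcal A_i$, so it is the mean of a random member of $\mathcal A_i$. Form $x'$ from independent draws of this kind. Then $|\bE x'-x|_\infty\le Ck^{-\beta}/q$. By Hoeffding's inequality, each coordinate of $x'-\bE x'$ is sub-Gaussian with variance parameter at most
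$$
C\sum_{i:\,q_i\ge1}k^{-2\beta}4^{-i}/q_i\le Ck^{-2\beta}/q .
$$
There are $O(k)$ coordinates, so both asserted bounds hold in expectation. By Markov's inequality, some realization satisfies both with a larger constant. \qed

\noindent\textbf{Proof of Theorem~\ref{upper}.} Since $\widetilde V$ and $V$ are bounded, the complement of $\cG$ contributes $O(1/T)$ to the risk. We work on $\cG$.

\medskip\noindent(a) \textit{A good candidate.} Put $f^*=s+\widehat g+\mu*\widehat g$ and $S=1+D(f^*)$. We show that
\begin{equation}
\bE[S\mid\cT]\le C.\tag{A.6}
\end{equation}
By Lemma~3(ii), $|e^{f^*}-V|\le C\rho_T$ on $[3/8,7/8]$. By Lemma~3(iii), the residual $\widehat\theta_k-\theta_k(\chi e^{f^*})$ therefore differs from $\xi_k$ by at most $C\rho_T$ in each coordinate, and likewise for $\varphi$. These differences contribute at most $C$ to $D(f^*)$.

Apply Lemma~4 to coordinate vectors. For $k\le\min\{n,1/\fb\}$ this gives
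\begin{equation}
\bE[\,|\xi^\circ_{k,l}|^p\mid\cT]\le C(k/n)^{p/2}.\tag{A.7}
\end{equation}
By (A.3), the first term of $D(f^*)$ thus has a bounded conditional mean.

For the second term, note that $E_{k,q}\ge\log(ek)$ and that each $x'$ has $O(k)$ sign patterns. So $\log\#\cZ_{k,q}\le C_2E_{k,q}$. The sets $\cZ_{k,q}$ are $\cT$-measurable. Lemma~4 with $x=(C_2+t)E_{k,q}$ gives, for $t\ge2$,
$$
\bP\Big(\max_{k,q,z}\frac{|\ip{\xi_k}z|}{\tau_{k,q}(z)}>Ct\ \Big|\ \cT\Big)\le\sum_k2k(ek)^{-t}\le Ce^{-t}.
$$
This proves (A.6).

\medskip\noindent(b) \textit{Reduction to single levels.} Write $\widehat f=\widehat s+\widehat g+\widehat\mu*\widehat g$ and
$$
\chi\,(e^{\widehat f}-e^{f^*})=wd,\qquad d=\chi\,(\widehat f-f^*),\qquad w=\int_0^1e^{f^*+t(\widehat f-f^*)}dt .
$$
Then $c\le w\le C$, the function $w$ has a bounded H\"older constant of order $\beta'=\min\{\beta,1\}$, and $\|wd\|_{C^\beta}\le C$. Put $y_k=\theta_k(wd)$. Both $D(\widehat f)$ and $D(f^*)$ are at most $S$. Hence $|\theta^\circ_{k_0}(wd)|_p\le2Sr_T$ and
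\begin{equation}
|\ip{y_k}z|\le2S\,\tau_{k,q}(z)\qquad\text{for all }z\in\cZ_{k,q}.\tag{A.8}
\end{equation}
By (A.4), the levels above $K$ contribute $O(K^{-\beta})=O(r_T)$ to $\|wd\|_p$. So
\begin{equation}
\|d\|_p\le CSr_T+C\sum_{k_0\le k\le K}|y_k|_p,\qquad
\|\widetilde V-V\|_{L^p(J)}\le C\|d\|_p+C\rho_T .\tag{A.9}
\end{equation}

Fix a level $k\in[k_0,K]$, and write $y=y_k$ and $x=\theta_k(\chi\cdot(\widehat\mu-\mu)*\widehat g)$. Let $w_l$ be the value of $w$ at some point of the support $I_l$ of $\chi\,\psi(k\cdot-l)$. Then
$$
|y_l-w_l\theta_{k,l}(d)|\le Ck^{-\beta'}\,k\int_{I_l}|d|,\qquad|\theta_{k,l}(d)-x_l|\le Ck^{-\alpha},
$$
where the second bound is (A.4) applied to $\chi(\widehat s-s)$. Jensen's inequality and the bounded overlap of the sets $I_l$ give
\begin{equation}
y_l=w_lx_l+\Delta_l,\qquad|\Delta|_p\le C\zeta_k,\qquad\zeta_k:=k^{-\alpha}+k^{-\beta'}\|d\|_p .\tag{A.10}
\end{equation}
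By (A.3),
\begin{equation}
\sum_{k\ge k_0}\zeta_k\le Cr_T+CT^{-c}\|d\|_p .\tag{A.11}
\end{equation}

\medskip\noindent(c) \textit{The case $p=2$.} Put
$$
\delta_k=\min_{1\le q\le k}\Big\{k^{-\beta}/\sqrt q+\sqrt{E_{k,q}/n_k}\Big\},
$$
and take $x'$ from Lemma~5 for a minimizing $q$. By (A.10), and by (A.8) with $z=x'$,
$$
c|x'|_2^2\le\frac1k\sum_lw_l(x'_l)^2\le CS\big\{(\delta_k+\rho_T)|x'|_2+\delta_k^2\big\}+C(\delta_k+\zeta_k)|x'|_2 .
$$
Solving for $|x'|_2$ and using (A.10) once more, we get
\begin{equation}
|y_k|_2\le CS(\delta_k+\rho_T)+C\zeta_k .\tag{A.12}
\end{equation}

It remains to sum the $\delta_k$. If $k\le n$, then $n_k\asymp n$. Write $k=tk_1$ with $t\ge1$, and take $q=\lceil k^{-\beta}\sqrt n\rceil=\lceil k_1t^{-\beta}\rceil\le k$. Since $k^{-\beta}\sqrt n\ge r_T\sqrt n\ge1$, rounding costs at most a factor two. Hence
$$
\delta_k\le Ck_1^{-\beta-1/2}\,t^{-\beta/2}\sqrt{1+\log t}.
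$$
If $n<k\le K$, then $n_k\asymp n^3/k^2$. In this case $k_3>n$, which forces $\beta<1/2$. Take $q=\lceil(k_3/k)^{1+\beta}\rceil$, which is at most $\lceil\sqrt n\rceil\le k$. Using $E_{k,q}\le Cq\log T$ we get
$$
\delta_k\le Ck_3^{-\beta}(k/k_3)^{(1-\beta)/2}.
$$
Both bounds are summable over the dyadic levels, and so
\begin{equation}
\sum_{k_0\le k\le K}\delta_k\le C\big(k_1^{-\beta-1/2}+k_3^{-\beta}\big)\le Cr_T .\tag{A.13}
\end{equation}
Insert (A.11)--(A.13) into (A.9), and use $\rho_T\log T\le r_T$. This yields $\|d\|_2\le CSr_T+CT^{-c}\|d\|_2$. The last term can be moved to the left, and (A.6) completes the proof for $p=2$.

\medskip\noindent(d) \textit{The case $p>2$.} Fix $k$ as in (b) and put
$$
a=k^{-\beta},\qquad\gamma_k^4=\frac{a^2\log^2T}{n_k},\qquad\pi(t)=\frac1k\,\#\{l:|x_l|>t\}.
$$
The sign patterns yield a weak $L^4$-bound for $x$. Let $t_q=3C_1a\sqrt{(\log T)/q}$ for $1\le q\le k$. Given $t\in[t_k,a]$, choose $q$ with $t_q\le t<\sqrt2\,t_q$. Take $x'$ from Lemma~5, so that $|x-x'|_\infty\le t_q/3$, and put
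$$
z_l=\sgn(x'_l)\,I_{\{|x'_l|>2t_q/3\}},\qquad\bar\pi=|z|_1=|z|_2^2 .
$$
Then $\pi(t)\le\bar\pi\le C$, and $z_lx_l\ge t/5$ whenever $z_l\ne0$. Also $E_{k,q}/n_k\le C\gamma_k^4/t^2$. By (A.8), (A.10) and H\"older's inequality,
$$
t\bar\pi\le CS\big\{\sqrt{\bar\pi}\,\gamma_k^2/t+\gamma_k^4/t^2+\rho_T\bar\pi\big\}+C\zeta_k\bar\pi^{1-1/p}.
$$
One of the four terms on the right is at least $t\bar\pi/4$. Since $t\le1\le S$, each case implies
\begin{equation}
t^p\pi(t)\le C\big(S^2\gamma_k^4\,t^{p-4}+S^p\rho_T^p+\zeta_k^p\big),\qquad t_k\le t\le a.\tag{A.14}
\end{equation}

Next we bound single coordinates. Put $B_k=\min\{a,S\sqrt{k\log T/n_k}\}$. Apply (A.8) to the coordinate vectors with $q=1$, and combine the result with $|y_l|\le Ca$. This gives $|y_l|\le C(B_k+S\rho_T)$. Together with (A.10),
\begin{equation}
|y_l|\le C\min\{|x_l|,B_k\}+CS\rho_T+|\Delta_l| .\tag{A.15}
\end{equation}

Let $t_*=\max\{t_k,\gamma_k\}$. We have $a/\sqrt k\le k_1^{-\beta-1/2}\le r_T$. Since $E_{k,q}\ge q$, we also have $(a^2/n_k)^{1/4}\le\delta_k\le Cr_T$. Thus $t_*\le Cr_T\sqrt{\log T}$. We claim that
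\begin{equation}
S^2\gamma_k^4\,t^{p-4}\le CS^p(\log T)^{p/2}\,r_{T,p}^p\qquad\text{for }t_*\le t\le B_k.\tag{A.16}
\end{equation}
For $p\le4$ this holds because $\gamma_k^4t^{p-4}\le t_*^p$. For $p>4$ it suffices to show that
$$
a^2n_k^{-1}\min\{a,\sqrt{k/n_k}\}^{p-4}\le Cr_{T,p}^p .
$$
If $k_1\le k\le k_2$, the left side is at most $Ck^{-2\beta}n^{-1}(k/n)^{(p-4)/2}$. This is a power of $k$, with values $Ck_1^{-p(\beta+1/2)}$ and $Ck_2^{-p\beta-1}$ at the two endpoints. If $k_2\le k\le k_3$, the left side is at most
$$
k^{-\beta(p-2)}/n+k^{2-\beta(p-2)}/n^3 .
$$
The first summand is at most $k_2^{-p\beta-1}$. The second is a power of $k$ that is at most $k_2^{-p\beta-1}$ at $k_2$ and at most $k_3^{-p\beta}$ at $k_3$. This proves (A.16).

Since $\log(a/t_*)\le\log T$, the bounds (A.14) and (A.16) give
\begin{align*}
\frac1k\sum_l\min\{|x_l|,B_k\}^p&=\int_0^{B_k}pt^{p-1}\pi(t)\,dt\\
&\le Ct_*^p+C\log T\,\big\{S^p(\log T)^{p/2}r_{T,p}^p+\zeta_k^p\big\}.
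\end{align*}
With (A.15) we obtain $|y_k|_p\le C\log T\,(Sr_{T,p}+\zeta_k)$. There are $O(\log T)$ levels, so (A.9) and (A.11) give
$$
\|d\|_p\le CS(\log T)^2r_{T,p}+CT^{-c}\log T\,\|d\|_p .
$$
We conclude as in (c).

\medskip\noindent(e) \textit{A fixed time.} Take a dyadic $k\asymp k_2$, and truncate $\sum_l\widehat\theta^\circ_{k,l}\,\varphi(ku_o-l)$ to the interval $[0,e^{(2+R)L}]$, which contains $V(u_o)$. The sum has a bounded number of nonzero terms. By (A.7), Lemma~3(iii) and the first bound in (A.4), the risk is at most
$$
C\big(\sqrt{k/n}+\rho_T+k^{-\beta}+1/T\big)\le CT^{-\beta/(4\beta+2)} .
$$
\qed

\section*{REFERENCES}

\small
\begin{description}
\itemsep-0.04cm
\item Ball, K., and Pajor, A. (1990), ``The Entropy of Convex Bodies With `Few' Extreme Points,'' in {\it Geometry of Banach Spaces}, London Mathematical Society Lecture Note Series 158, 25--32.
\item Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A., and Shephard, N. (2008), ``Designing Realized Kernels to Measure the ex post Variation of Equity Prices in the Presence of Noise,'' {\it Econometrica}, 76, 1481--1536.
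\item Dahlhaus, R., and Neddermeyer, J. C. (2014), ``Online Spot Volatility-Estimation and Decomposition With Nonlinear Market Microstructure Noise Models,'' {\it Journal of Financial Econometrics}, 12, 174--212.
\item Dahlhaus, R., and Tunyavetchakit, S. (2016), ``Volatility Decomposition and Estimation in Time-Changed Price Models,'' arXiv:1605.02205.
\item Daubechies, I. (1992), {\it Ten Lectures on Wavelets}, Philadelphia: SIAM.
\item Dimitriadis, T., Halbleib, R., Polivka, J., Rennspies, J., Streicher, S., and Wolter, A. F. (2023), ``Efficient Sampling for Realized Variance Estimation in Time-Changed Diffusion Models,'' arXiv:2212.11833.
\item Engle, R. F. (2000), ``The Econometrics of Ultra-High-Frequency Data,'' {\it Econometrica}, 68, 1--22.
\item Gloter, A., and Jacod, J. (2001), ``Diffusions With Measurement Errors. I. Local Asymptotic Normality,'' {\it ESAIM: Probability and Statistics}, 5, 225--242.
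\item Hoffmann, M., Munk, A., and Schmidt-Hieber, J. (2012), ``Adaptive Wavelet Estimation of the Diffusion Coefficient Under Additive Error Measurements,'' {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 1186--1216.
\item Juditsky, A., and Nemirovski, A. (2000), ``Functional Aggregation for Nonparametric Regression,'' {\it The Annals of Statistics}, 28, 681--712.
\item Last, G., and Penrose, M. (2017), {\it Lectures on the Poisson Process}, Cambridge: Cambridge University Press.
\item Munk, A., and Schmidt-Hieber, J. (2010), ``Lower Bounds for Volatility Estimation in Microstructure Noise Models,'' in {\it Borrowing Strength: Theory Powering Applications}, IMS Collections 6, 43--55.
\item Pisier, G. (1981), ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, expos\'e 5.
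\item Rei\ss, M. (2011), ``Asymptotic Equivalence for Inference on the Volatility From Noisy Observations,'' {\it The Annals of Statistics}, 39, 772--802.
\item Rudelson, M., and Vershynin, R. (2013), ``Hanson--Wright Inequality and Sub-Gaussian Concentration,'' {\it Electronic Communications in Probability}, 18, no.~82.
\item Siegel, J. W., and Xu, J. (2024), ``Sharp Bounds on the Approximation Rates, Metric Entropy, and $n$-Widths of Shallow Neural Networks,'' {\it Foundations of Computational Mathematics}, 24, 481--537.
\item Stoltenberg, E. A., Mykland, P. A., and Zhang, L. (2022), ``A CLT for Second Difference Estimators With an Application to Volatility and Intensity,'' {\it The Annals of Statistics}, 50, 2072--2095.
\item Tsybakov, A. B. (2009), {\it Introduction to Nonparametric Estimation}, New York: Springer.
\item Wang, J., Lu, F., and Yu, Y. (2026), ``When Rough Data Helps: A Phase Transition in Convergence Rates for Kernel Recovery in Integral Operators,'' arXiv:2606.17672.
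\item Yatracos, Y. G. (1985), ``Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy,'' {\it The Annals of Statistics}, 13, 768--774.
\end{description}

\end{document}
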